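\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assum}{\bf Assumption}
\newtheorem{prop}{\bf Proposition}
\newtheorem{defn}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathfrak U}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}

\title{Positive Dwell Time Can Turn a Polynomial\\ Convergence Rate into a Logarithmic One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proskurnikov and Mazo proved that, under Lipschitz assumptions and an angle condition, an event-triggered controller with positive dwell time almost retains the decay rate certified by a control Lyapunov function (CLF). We ask whether the actual convergence rate of the continuous-time loop can be retained too. For every $q>0$ we construct a planar Lipschitz plant that satisfies all their assumptions with the CLF $|x|^2$ and converges as $O(t^{-1/q})$ in continuous time. Yet every input with positive dwell time gives $|x(t)|\sim(\ln t\,\ln\ln t)^{-1/q}$, from every nonzero initial state. Conversely, for a nondegenerate CLF and under a slightly stronger Lipschitz assumption, the rate $(\ln t)^{-1/q}$ is always attainable. If, in this class, the closed-loop vector field is $C^{1,\alpha}$ and $q>\alpha$, the worst-case exponent of polynomial decay is exactly $1/(q+q/\alpha-1)$. Without the angle condition, the exponent can drop by an arbitrarily large factor even for polynomial control-affine plants that remain stabilizable with a dwell time.
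\end{abstract}

\section{Introduction}

A control Lyapunov function (CLF) gives the designer both a stabilizing feedback and an estimate of its convergence rate~\cite{Sontag}. On a digital platform the input is held constant between updates. Consecutive updates must be separated by a positive \emph{dwell time}, whether they are triggered by a clock or by events~\cite{Tabuada}. It is therefore important to know how much of the continuous-time performance can survive this restriction.

For exponential convergence the answer is reassuring. With locally Lipschitz data, local exponential stability persists under fast sampling, and together with global asymptotic stability it yields semiglobal sampled-data stabilization~\cite{Lin,VH}. For slower convergence, general results give only practical stability~\cite{NTK,VH}. Asymptotic stabilization with a positive dwell time has been obtained from additional structure, such as input-to-state stability, homogeneity or reachability properties~\cite{Tabuada,AntaTabuada,KK}. Triggers that enforce a prescribed bound on an input-to-state Lyapunov function are designed in~\cite{OngCortes}.

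The work closest to ours is that of Proskurnikov and Mazo~\cite{PM}, which extends~\cite{PMconf} and uses a trigger of the type studied in~\cite{Seuret}. Suppose that a feedback ensures $\dot V\le-\gamma(V)$. They show that $\dot V\le-\sigma\gamma(V)$ can be ensured with a positive dwell time for any $\sigma\in(0,1)$, also when $\gamma$ describes non-exponential decay. Their key hypothesis is an \emph{angle condition} between the closed-loop velocity and the gradient of $V$. An example in~\cite[Appendix~B]{PM} shows that their algorithm can lose the uniform dwell time when this hypothesis fails.

This theorem concerns the rate certified by a CLF that obeys the angle condition. The same feedback may in fact converge much faster, and another CLF may certify the faster rate. Can that rate be retained, perhaps with a better trigger or a redesigned input? We are not aware of an earlier bound on the loss that is unavoidable in this situation. We prove the following.

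\begin{itemize}
\item There is a planar Lipschitz plant, satisfying all assumptions of~\cite{PM}, on which \emph{every} input with positive dwell time turns polynomial convergence into logarithmic convergence. More generally, a time $T$ needed to halve the state becomes $\exp(T^{1-o(1)})$. This applies to every sufficiently regular rate slower than exponential (Theorem~\ref{thm.lower}).
\item For nondegenerate CLFs, and with a slightly stronger Lipschitz assumption, the loss is never worse than $T\mapsto\exp(CT)$. If the closed-loop field is $C^{1,\alpha}$, the loss is polynomial, and we find its exact exponent (Theorem~\ref{thm.upper} and Corollary~\ref{cor.poly}).
\item Without the angle condition, the exponent can be divided by an arbitrarily large number even for polynomial control-affine plants that are stable with zero input (Theorem~\ref{thm.affine}).
\end{itemize}

Our lower bounds apply to input signals. They thus cover event-triggered, self-triggered and periodic controllers, with arbitrary memory and full knowledge of the plant.

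Section~\ref{sec.prelim} recalls the result of~\cite{PM} and states the problem. Section~\ref{sec.main} contains the lower and upper bounds. Section~\ref{sec.ex} gives two examples with polynomial data, and Section~\ref{sec.concl} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries and problem setup}\label{sec.prelim}

The letters $c,C$ denote positive constants that may change from line to line. We write $g\asymp k$ if $ck\le g\le Ck$, and $g\sim k$ if $g/k\to1$. Further, $s_+=\max\{s,0\}$, $J(x_1,x_2)=(-x_2,x_1)$ and $D=r\,\partial/\partial r$. A map is $C^{1,\alpha}$ if its derivative is H\"older continuous with exponent $\alpha\in(0,1]$.

\subsection{CLFs and event-triggered control}

Consider a plant
\begin{equation}\label{eq.plant}
\dot x=F(x,u),\qquad x\in\R^d,\quad u\in U,
\end{equation}
and a feedback $\U:\R^d\to U$, possibly discontinuous. Put $f(x)=F(x,\U(x))$ and assume that $f(0)=0$.

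\begin{defn}\cite{PM}
Let $\gamma$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$. A positive definite, radially unbounded function $V\in C^1$ is a \emph{$\gamma$-CLF} with feedback $\U$ if
\begin{equation}\label{eq.clf}
V'(x)f(x)\le-\gamma(V(x))\qquad\forall x\in\R^d.
\end{equation}
\end{defn}

We call $V$ \emph{nondegenerate} if $V(x)\ge c|x|^2$ and $|V'(x)|\ge c|x|$ near the origin. This holds if $V\in C^2$ and $V''(0)$ is positive definite. In the following assumptions, $B$ is an arbitrary ball centered at the origin, and the constants may depend on $B$.

\begin{assum}\label{ass.F}
The maps $F(\cdot,\U(y))$, $y\in B$, are Lipschitz on $B$ with a common constant $\kappa$.
\end{assum}
\begin{assum}\label{ass.V}
The gradient $V'$ is Lipschitz on $B$ with a constant $L$.
\end{assum}
\begin{assum}[angle condition]\label{ass.angle}
There are $M_1>0$ and $M_2\in(0,1]$ such that, on $B$,
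\begin{equation}\label{eq.angle}
|f|\le M_1|V'|,\qquad V'f\le-M_2|V'|\,|f|.
\end{equation}
\end{assum}

Assumptions~\ref{ass.V} and~\ref{ass.angle} are Assumptions~3 and~4 of~\cite{PM}. Assumption~\ref{ass.F} is slightly stronger than Assumptions~1 and~2 of~\cite{PM}, where the uniform bound on the Lipschitz constant of $F(\cdot,\U(y))$ is needed only on $\{V\le V(y)\}$. It holds whenever $\U$ is locally bounded and $F'_x$ is continuous on $\R^d\times\overline U$.

An input has \emph{dwell time} $h>0$ if it is constant on consecutive \emph{hold intervals} $[t_n,t_{n+1})$, where $t_0=0$ and $t_{n+1}-t_n\ge h$. The last interval may be infinite. The algorithm of~\cite{PM} applies $u_n=\U(x(t_n))$ until the first time at which
\begin{equation}\label{eq.trigger}
V'(x(t))F(x(t),u_n)=-\sigma\gamma(V(x(t))),
\end{equation}
and stops updating if $x(t_n)=0$.

\begin{prop}\cite[Theorem~1]{PM}\label{prop.PM}
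Let $V$ be a $\gamma$-CLF with $\gamma\in C^1$, let Assumptions~\ref{ass.F}--\ref{ass.angle} hold, and let $\sigma\in(0,1)$. Then algorithm~\eqref{eq.trigger} ensures $\dot V\le-\sigma\gamma(V)$ on $[0,\infty)$. Its dwell time is positive, uniformly over initial states in any compact set.
\end{prop}

\subsection{The actual convergence rate}

We need a measure of speed that does not refer to a CLF.

\begin{defn}\label{def.T}
A smooth function $T:(0,\infty)\to[1,\infty)$ is a \emph{time scale} if
\begin{equation}\label{eq.T}
0\le-DT\le qT\quad\text{for some }q>0,
\end{equation}
and either $T\equiv1$ or $T(r)\to\infty$ as $r\to0$. The closed loop has \emph{halving time} $O(T)$ if there is $K$ with the following property. From every sufficiently small $x\ne0$, some absolutely continuous solution of $\dot y=f(y)$ reaches the set $\{|y|\le|x|/2\}$ within time $KT(|x|)$.
\end{defn}

Condition~\eqref{eq.T} gives $T(\theta r)\le\theta^{-q}T(r)$ for $0<\theta\le1$. Exponential stability gives halving time $O(1)$. A bound $|x(t)|\le Ct^{-1/q}$, uniform over small initial states, gives halving time $O(T_q)$, where
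\[
T_q(r)=1+r^{-q}.
\]
The converse follows by summing a geometric series if solutions are unique and $|x(t)|$ is non-increasing, as in our planar examples.

\subsection{Problem setup}

\textbf{Problem.} Let $V$ be a $\gamma$-CLF satisfying Assumptions~\ref{ass.F}--\ref{ass.angle}, so that stabilization with a positive dwell time is possible. Suppose that the continuous-time loop has halving time $O(T)$. What convergence rate can inputs with a positive dwell time be guaranteed to achieve?

\section{Lower and upper bounds\\ on the loss of convergence rate}\label{sec.main}

\subsection{The design of the plant}

Our plant has a thin strip around the $x_1$-axis in which the motion is extremely slow. Continuous-time solutions cross the strip at a small angle and lose little time there. This is a version of the classical slow passage through a bottleneck~\cite[Section~4.3]{Strogatz}. Holding the input will prevent the crossing and force the solution to follow the strip all the way to the origin.

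Fix $\alpha$ and $T$ in one of two ways:
\begin{itemize}
\item[(L)] $\alpha=0$, and $T$ is any unbounded time scale;
\item[(H)] $0<\alpha\le1$, and $T=T_q$ with $q>\alpha$.
\end{itemize}
Let $\ep(r)$ be either $1/\ln(e+T(r))$ or a constant in $(0,1)$. Put
\begin{equation}\label{eq.m}
\ell=\ep T,\qquad
m(r)=\begin{cases}e^{-\ell(r)}&\text{in case (L)},\\
r^{-1}\ell(r)^{-1-1/\alpha}&\text{in case (H)},\end{cases}
\end{equation}
and $w=(m/r^\alpha)^{1/(1+\alpha)}$. In polar coordinates $(r,\vp)$, define
\begin{equation}\label{eq.a}
a=m+r^\alpha|\sin\vp|^{1+\alpha}
=m\Big(1+\Big|\frac{\sin\vp}{w}\Big|^{1+\alpha}\Big).
\end{equation}
Thus $w$ is the angular width of the strip, and $m$ is the decay rate at its center. The plant has a scalar unconstrained input:
\begin{equation}\label{eq.polar}
\begin{gathered}
\dot r=-ar,\qquad \dot\vp=\ep a-b,\\
b=\min\big\{|u-r|/r,\;4\ep\,(3m-a)_+\big\}.
\end{gathered}
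\end{equation}
Equivalently, $F(x,u)=-ax+(\ep a-b)Jx$ and $F(0,u)=0$. The feedback is $\U(x)=|x|$. It makes $b=0$, so that $f(x)=a(-x+\ep Jx)$.

\subsection{The lower bound}

The first lemma describes the continuous-time loop.

\begin{lemma}\label{lem.fast}
The closed loop $\dot x=f(x)$ has halving time $O(T)$. Moreover, it has a $\gamma$-CLF $V_*$ with $\gamma(v)=cv$ and
\[
\ln\frac1{V_*(x)}\asymp\int_{|x|}^1T(s)\frac{ds}s\qquad\text{as }x\to0.
\]
\end{lemma}

The second lemma shows that held inputs trap every nonzero solution in the strip.

\begin{lemma}\label{lem.trap}
Let $h>0$, and suppose that $\ep(r)\le\min\{h,1\}/200$ for all small $r$. For every $x(0)\ne0$ and every input with dwell time $h$, the solution of~\eqref{eq.polar} satisfies $|\sin\vp(t)|\le4w(r(t))$ for all large $t$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app.lemmas}. They lead to our main result.

\begin{theorem}\label{thm.lower}
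In case (L) or (H), let $\ep=1/\ln(e+T)$. The plant~\eqref{eq.polar} with feedback $\U(x)=|x|$ has the following properties.
\begin{enumerate}
\item The map $F$ is locally Lipschitz in $(x,u)$. The function $V=|x|^2$ is a $\gamma$-CLF with $\gamma(v)=2v\,m(\sqrt v)\in C^1$, and Assumptions~\ref{ass.F}--\ref{ass.angle} hold. In case (H), $f$ is $C^{1,\alpha}$ near the origin.
\item The continuous-time loop has halving time $O(T)$.
\item For every $x(0)\ne0$ and every input with a positive dwell time, $x(t)\to0$ and, for all large $t$,
\begin{equation}\label{eq.slow}
m(|x(t)|)\le-\frac d{dt}\ln|x(t)|\le17\,m(|x(t)|).
\end{equation}
\end{enumerate}
If $h>0$ is given and $\ep\equiv\min\{h,1\}/200$ is used instead, the same statements hold, with 3) restricted to inputs of dwell time~$h$.
\end{theorem}
\begin{IEEEproof}
For both choices of $\ep$, condition~\eqref{eq.T} gives
\begin{equation}\label{eq.basic}
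0\le D\ep\le q\ep^2,\qquad 0\le-D\ell\le q\ell.
\end{equation}
Also $\inf\ell>0$, and $\ell\to\infty$ as $r\to0$. It follows that $m$ and $Dm$ tend to zero as $r\to0$. In case (H) this uses $q>\alpha$. Hence $\gamma\in C^1$. Put $\mu(r)=rm(r)$. Then $\mu(|x|)$ and $ra=\mu+|x_2|^{1+\alpha}$ are locally Lipschitz and vanish at $x=0$.

Suppose that $g(x,u)$ is locally Lipschitz and $|g|\le C|x|$ for bounded $x$. Suppose also that $E(x)$ is smooth for $x\ne0$, bounded, and $|E'(x)|\le C/|x|$. By the product rule, $gE$ is locally Lipschitz. We apply this repeatedly, with $E=\ep$, $x/r$ and $Jx/r$, to
\begin{gather*}
rb=\min\{|u-r|,\,4\ep(3\mu-ra)_+\},\\
F=-(ra)\,x/r+(\ep\,ra-rb)\,Jx/r.
\end{gather*}
This shows that $F$ is locally Lipschitz, so Assumption~\ref{ass.F} holds. Assumption~\ref{ass.V} is clear. Next,
\[
V'f=-2ar^2\le-\gamma(V),\quad |V'|=2r,\quad |f|\le\sqrt2\,ar.
\]
Thus~\eqref{eq.angle} holds with $M_1=\sup_Ba$ and $M_2=1/\sqrt2$.

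In case (H), $f=(\mu+|x_2|^{1+\alpha})(-x+\ep Jx)/r$. For $k=0,1,2$ we have $D^k\ep=O(1)$ and $D^k\mu=O(\mu)=O(r^{1+\alpha})$ as $r\to0$. The maps $\theta^{-1-\alpha}f(\theta x)$, $0<\theta\le1$, are therefore bounded in $C^{1,\alpha}$ on the annulus $1/2\le|x|\le2$. This implies that $f$ is $C^{1,\alpha}$ near the origin and completes 1).

Statement 2) is part of Lemma~\ref{lem.fast}. For any input, $\dot r=-ar\le-\mu(r)$, so $r\to0$. Lemma~\ref{lem.trap} and~\eqref{eq.a} give $m\le a\le(1+4^{1+\alpha})m\le17m$ for large $t$, which is~\eqref{eq.slow}.
\end{IEEEproof}

In case (L), the time scale $T$ is thus replaced by
\[
1/m=\exp\big(T/\ln(e+T)\big).
\]
The ratio of this quantity to $T$ tends to infinity. Hence no unbounded time scale can be retained for all plants, even up to a constant factor.

\begin{remark}
There is no conflict with Proposition~\ref{prop.PM}. Applied to $V=|x|^2$, it guarantees the left inequality in~\eqref{eq.slow} up to the factor $\sigma$. The right inequality shows that no controller with a dwell time eventually exceeds the certified rate by more than a factor of $17$. The faster certificate $V_*$ of Lemma~\ref{lem.fast} therefore cannot satisfy both Assumptions~\ref{ass.V} and~\ref{ass.angle}.
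\end{remark}

\subsection{The upper bound}

We now show that a fast continuous-time loop forces $V$ itself to certify a definite rate. In general, the feedback has to be changed for this purpose. The new feedback uses the control value of a nearby point at which the motion is not too slow.

\begin{theorem}\label{thm.upper}
Let $V$ be a $\gamma$-CLF satisfying Assumptions~\ref{ass.F}--\ref{ass.angle}, and let the closed loop have halving time $O(T)$.
\begin{enumerate}
\item There is a feedback $\tilde\U$, with values in $\U(\R^d)$, for which Assumptions~\ref{ass.F}--\ref{ass.angle} hold and $V$ is a $\tilde\gamma$-CLF. Here $\tilde\gamma\in C^1$ and
\[
\tilde\gamma(v)=cv\,e^{-CT(\sqrt v)}\quad\text{for small }v>0.
\]
\item Suppose also that $V$ is nondegenerate, $f$ is $C^{1,\alpha}$ near the origin, and $T=T_q$. Put
\begin{equation}\label{eq.Q}
Q=\max\{q,\;q+q/\alpha-1\}.
\end{equation}
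Then $V$ is a $\tilde\gamma$-CLF with the original feedback, where $\tilde\gamma\in C^1$ and $\tilde\gamma(v)=cv^{1+Q/2}$ for small $v$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a small $r_0$ and take the constants of Assumptions~\ref{ass.F}--\ref{ass.angle} on the ball of radius $2r_0$. Let $0<r=|x|\le r_0$. Since $V'(0)=0$, we have $V(x)\le Lr^2/2$. It suffices to find $\tilde\gamma$ for small $v$. Indeed, in both parts the decay rate of $V$ is bounded away from zero on compact subsets of $\R^d\setminus\{0\}$, so $\tilde\gamma$ has a suitable $C^1$ extension.

1) Put
\[
\Lambda=\frac{6\max\{\kappa,LM_1\}}{M_2},\qquad
s=\frac{\Lambda r}{2}\,e^{-\Lambda KT(r)}.
\]
We claim that some point $y$ satisfies
\begin{equation}\label{eq.y}
|y-x|\le r/2,\qquad |f(y)|\ge\Lambda|y-x|+s.
\end{equation}
Let $y(t)$ be the solution from Definition~\ref{def.T}. The distance $\delta(t)=|y(t)-x|$ first reaches $r/2$ at a time $t_1\le KT(r)$. If the claim were false, then $\dot\delta\le\Lambda\delta+s$ almost everywhere on $[0,t_1]$. This would give $\delta(t_1)\le s(e^{\Lambda t_1}-1)/\Lambda<r/2$, a contradiction.

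Choose $y$ as in~\eqref{eq.y} and set $\tilde\U(x)=\U(y)$. Keep $\tilde\U=\U$ at the origin and for $|x|>r_0$. Assumption~\ref{ass.F} is preserved because $|y|\le3|x|/2$. Let $\tilde f(x)=F(x,\tilde\U(x))$ and $\theta=M_2/6$. By~\eqref{eq.y} and~\eqref{eq.angle},
\begin{align*}
|\tilde f(x)-f(y)|&\le\kappa|x-y|\le\theta|f(y)|,\\
|V'(x)-V'(y)|&\le L|f(y)|/\Lambda\le\theta|V'(y)|.
\end{align*}
Since $2\theta+\theta^2\le M_2/2$, we obtain
\[
V'(x)\tilde f(x)\le-\frac{M_2}{2}|V'(y)|\,|f(y)|.
\]
These three inequalities imply~\eqref{eq.angle} for $\tilde f$, with constants $2M_1$ and $M_2/4$. They also give
\[
V'(x)\tilde f(x)\le-\frac{M_2s^2}{2M_1}=-cr^2e^{-2\Lambda KT(r)}.
\]
Finally, $r^2\ge2V(x)/L$, and hence $T(r)\le CT(\sqrt{V(x)})$ by~\eqref{eq.T}. This proves 1).

2) We adapt the argument behind Glaeser's inequality for nonnegative functions~\cite{Glaeser}. Let $N(x)=-V'(x)/|V'(x)|$. By nondegeneracy, $|N(y)-N(x)|\le C|y-x|/r$ for $|y-x|\le r/2$. Hence there is a constant $\beta\in(0,1/2]$ such that
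\[
N(x)f(y)\ge\tfrac12M_2|f(y)|\quad\text{if }|y-x|\le\beta r.
\]
Add these inequalities for $y=x+v$ and $y=x-v$, where $|v|\le\beta r$. The linear terms in the Taylor expansions of $f$ cancel, and we obtain
\[
|f(x+v)|\le C\big(|f(x)|+|v|^{1+\alpha}\big).
\]
Thus $|f|\le C|f(x)|$ on the ball about $x$ of radius
\[
\delta=\min\{\beta r,\;|f(x)|^{1/(1+\alpha)}\}>0.
\]
The solution from $x$ reaches the boundary of this ball within time $Cr^{-q}$, so $\delta\le C|f(x)|r^{-q}$. Therefore either $|f(x)|\ge cr^{1+q}$ or $|f(x)|\ge cr^{q(1+\alpha)/\alpha}$. In both cases $|f(x)|\ge cr^{1+Q}$. By~\eqref{eq.angle} and nondegeneracy, $V'f\le-cr^{2+Q}\le-cV^{1+Q/2}$.
\end{IEEEproof}

For $T\equiv1$, part 1) and Proposition~\ref{prop.PM} give exponential decay of $V$ with a positive dwell time, in agreement with the known results for Lipschitz loops~\cite{Lin,VH}. Among the time scales of Definition~\ref{def.T}, the exponential one is thus the only one that is always retained, up to a constant, in the class of plants with a nondegenerate CLF satisfying Assumptions~\ref{ass.F}--\ref{ass.angle}.

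\subsection{Polynomial convergence rates}

Let $\mathcal P(q,0)$ be the class of plants and feedbacks that have halving time $O(T_q)$ and a nondegenerate $\gamma$-CLF satisfying Assumptions~\ref{ass.F}--\ref{ass.angle}. For $0<\alpha\le1$, let $\mathcal P(q,\alpha)$ be the subclass in which $f$ is $C^{1,\alpha}$ near the origin.

\begin{corollary}\label{cor.poly}
Let $0\le\alpha\le1$ and $q>\alpha$. For $\alpha>0$, put $Q=q+q/\alpha-1$. Every member of $\mathcal P(q,\alpha)$ admits an event-triggered controller with locally uniformly positive dwell time such that
\begin{equation}\label{eq.cor-up}
|x(t)|=\begin{cases}O\big((\ln t)^{-1/q}\big),&\alpha=0,\\ O\big(t^{-1/Q}\big),&\alpha>0.\end{cases}
\end{equation}
For some planar member of $\mathcal P(q,\alpha)$, all inputs with a positive dwell time and all $x(0)\ne0$ give
\begin{equation}\label{eq.cor-low}
\begin{aligned}
|x(t)|&\sim(\ln t\,\ln\ln t)^{-1/q},&&\alpha=0,\\
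|x(t)|&=t^{-1/Q+o(1)},&&\alpha>0.
\end{aligned}
\end{equation}
Moreover, for every $h>0$ there is a planar member for which the orders in~\eqref{eq.cor-up} are exact, for all inputs with dwell time $h$ and all $x(0)\ne0$.
\end{corollary}
\begin{IEEEproof}
Apply Proposition~\ref{prop.PM} with the function $\tilde\gamma$ and the feedback from Theorem~\ref{thm.upper}. For small $V>0$ we get $\frac d{dt}\exp(CV^{-q/2})\ge1$ if $\alpha=0$, and $\frac d{dt}V^{-Q/2}\ge c$ if $\alpha>0$. Since $V\ge c|x|^2$, this proves~\eqref{eq.cor-up}.

For the other claims use Theorem~\ref{thm.lower} with $T=T_q$. By~\eqref{eq.slow},
\[
t\asymp\int_{r(t)}^1\frac{ds}{s\,m(s)}\qquad\text{as }t\to\infty.
\]
For both choices of $\ep$ we have $D\ell/\ell\to-q$ as $r\to0$. By l'H\^opital's rule, the integral is asymptotic to $e^\ell/(q\ell)$ in case (L) and to $1/(Qm)$ in case (H). Hence $\ell(r(t))\sim\ln t$ in case (L), and $m(r(t))\asymp1/t$ in case (H). Substituting $\ep=1/\ln(e+T_q)$ gives~\eqref{eq.cor-low}. Substituting a constant $\ep$ gives the last claim.
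\end{IEEEproof}

The exponents in~\eqref{eq.cor-up} are therefore optimal. For instance, take a loop that converges as $t^{-1/2}$. The best rate that can be guaranteed with a dwell time is $t^{-1/3+o(1)}$ when $f$ is $C^{1,1}$, and $(\ln t)^{-1/2+o(1)}$ when $f$ is only Lipschitz.

\section{Examples with polynomial data}\label{sec.ex}

\subsection{A polynomial closed loop}

For $\alpha=1$, formula~\eqref{eq.Q} gives $Q<2q$, so less than half of the exponent is lost. Further smoothness of $f$ does not reduce this factor of two. To see this, fix an integer $k\ge4$ and use~\eqref{eq.polar} with
\[
m=r^{2k},\quad w=r^{k-1},\quad\ep=r^2,\quad a=m\Big(1+\frac{\sin^2\vp}{w^2}\Big).
\]
The plant is locally Lipschitz, and the closed loop is polynomial:
\[
f(x)=\big(|x|^{2k}+x_2^2\big)\big(-x+|x|^2Jx\big).
\]
Assumptions~\ref{ass.F}--\ref{ass.angle} hold with $V=|x|^2$ and $\gamma(v)=2v^{k+1}$.

In the invariant unit disc put $T=r^{-k-3}$. Then $\ep\le1$, $w/m=\ep T$ and $|Da|\le2ka$. These relations give the estimates~\eqref{eq.I} of Appendix~\ref{app.lemmas} exactly as in case (H). The halving time argument there uses nothing else, so $|x(t)|=O(t^{-1/(k+3)})$ in continuous time.

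Conditions~\eqref{eq.small} also hold for small $r$, since $\mu=r^{2k+1}$, $\ep m/w=r^{k+3}$ and $Dw/\ep=(k-1)r^{k-3}$. Given $h>0$, take any nonzero initial state on the $x_1$-axis that is close enough to the origin. Steps 1--3 of the proof of Lemma~\ref{lem.trap} show that $m\le a\le17m$ for all time, under every input with dwell time $h$. Hence $|x(t)|\asymp t^{-1/(2k)}$. The ratio $2k/(k+3)$ tends to $2$ as $k\to\infty$.

\subsection{A polynomial affine plant without the angle condition}

The plants above are Lipschitz but not differentiable. If Assumption~\ref{ass.angle} is dropped, a loss occurs even for polynomial plants that are affine in an unconstrained scalar input, and the factor of two no longer bounds it.

Let $n\ge2$ be even and $x=(z,y,\xi)\in\R^2\times\R\times\R$. Write $\rho=|z|^2$ and $\zeta=\xi-z_1$, and consider
\begin{equation}\label{eq.affine}
\begin{aligned}
\dot z&=Jz-\tfrac12y^nz,\\
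\dot y&=\rho^{n+1}-y^{n+1}-y^n\rho-\zeta^2y,\\
\dot\xi&=-\xi+u.
\end{aligned}
\end{equation}
The oscillator $z$ is damped only through $y$. A held input cannot make $\xi$ track $z_1$ exactly, and the tracking error suppresses $y$.

\begin{theorem}\label{thm.affine}
The plant~\eqref{eq.affine} has the following properties.
\begin{enumerate}
\item With a polynomial feedback, $V=\rho+(y-\rho)^2+\zeta^2$ is a nondegenerate $\gamma$-CLF, where $\gamma(v)=cv^{n+2}$ for small $v$. Assumptions~\ref{ass.F} and~\ref{ass.V} hold, and $|x(t)|=O(t^{-1/(2n+2)})$ uniformly over small initial states.
\item The origin is globally asymptotically stable for $u\equiv0$.
\item For every input with a positive dwell time and every initial state with $z(0)\ne0$, there is $c>0$ such that $|x(t)|\ge ct^{-1/(2n^2)}$ for all large $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.affine}. The ratio $n^2/(n+1)$ of the two exponents is unbounded. In particular, part 2) of Theorem~\ref{thm.upper} yields no dwell-time guarantee without the angle condition, even when stabilizability with a dwell time is known.

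\section{Conclusion}\label{sec.concl}

The theorem of Proskurnikov and Mazo preserves the rate certified by a CLF that obeys the angle condition. It cannot be extended to the actual rate of the continuous-time loop by any choice of trigger or of held control values. For nondegenerate CLFs under Assumptions~\ref{ass.F}--\ref{ass.angle}, we have determined the worst-case exponents: the rate $t^{-1/q}$ becomes $(\ln t)^{-1/q+o(1)}$ in general, and $t^{-1/(q+q/\alpha-1)+o(1)}$ for $C^{1,\alpha}$ closed loops with $q>\alpha$.

Two questions remain open. The first is whether a single plant can attain the orders in~\eqref{eq.cor-up} for all dwell times at once, without the slowly varying factors in~\eqref{eq.cor-low}. The second is whether a loss can be unavoidable when the plant and the feedback are both smooth and the angle condition holds.

\appendices

\section{Proofs of Lemmas~\ref{lem.fast} and~\ref{lem.trap}}\label{app.lemmas}

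\subsection{Proof of Lemma~\ref{lem.fast}}

Let $I(r)=\int_0^\pi a(r,\vp)^{-1}d\vp$. We first show that, for all $r>0$,
\begin{equation}\label{eq.I}
I\le C\ep T,\qquad\int_0^\pi\frac{|Da|}{a^2}\,d\vp\le CI.
\end{equation}
We use $2\vp/\pi\le\sin\vp\le\vp$ on $[0,\pi/2]$.

In case (H), $|Da|\le Ca$ by~\eqref{eq.basic}, which gives the second estimate. For the first, $w/m=\ell$ and
\[
I\le\frac2m\int_0^\infty\frac{d\vp}{1+(2\vp/(\pi w))^{1+\alpha}}=\frac{Cw}m.
\]
In case (L), $a=m+|\sin\vp|$ with $m=e^{-\ell}$, so
\[
2\ell\le2\ln\Big(1+\frac\pi{2m}\Big)\le I\le\pi\ln\Big(1+\frac1m\Big)\le\pi(\ell+1).
\]
Since $\inf\ell>0$, the first estimate follows. The second follows from $|Da|\le q\ell m$ and $\int_0^\pi a^{-2}d\vp\le\pi/m$.

\emph{The halving time.} Define
\[
\psi(r,\vp)=\frac1{I(r)}\int_0^\vp\frac{d\vartheta}{a(r,\vartheta)}-\frac\vp\pi.
\]
This function is $C^1$ and $\pi$-periodic in $\vp$, and $|\psi|\le1$. By~\eqref{eq.I}, $|D\psi|\le C_0$ for some constant $C_0$. For $A\ge q+C_0+1$, put
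\[
G(r)=\int_r^1T(s)\frac{ds}s,\qquad\Theta=AG+T\psi.
\]
Along the closed loop, $\dot r=-ar$ and $\dot\vp=\ep a$. Therefore
\begin{equation}\label{eq.Theta}
\begin{aligned}
\dot\Theta&=aT\Big(A-\frac{DT}T\psi-D\psi-\frac\ep\pi\Big)+\frac{\ep T}I\\
&\ge\frac{\ep T}I\ge c.
\end{aligned}
\end{equation}
While the radius falls from $r$ to $r/2$, the function $\Theta$ increases by at most $(A\ln2+2)T(r/2)\le CT(r)$. By~\eqref{eq.Theta}, the halving time is $O(T)$.

\emph{The function $V_*$.} Let $V_*=e^{-\Theta}$ and $V_*(0)=0$. By~\eqref{eq.Theta}, $V_*'f\le-cV_*$ for $x\ne0$. As $r\to\infty$, we have $G\to-\infty$ while $T\psi$ stays bounded, so $V_*$ is radially unbounded.

For $r\le1$, condition~\eqref{eq.T} gives $T\le T(1)+qG$, and $T\ge1$ gives $\ln(1/r)\le G$. Hence
\[
(A-q)G-T(1)\le\Theta\le(A+q)G+T(1).
\]
This proves $\ln(1/V_*)\asymp G$ near the origin. For $r\le1$ the function $a$ is bounded, so $I\ge c$ and $|\Theta'(x)|\le C_AT/(rm)$, where $C_A$ depends on $A$. By~\eqref{eq.m}, $\ln(T/(rm))\le C(1+G)$ with $C$ independent of $A$. For large $A$ we obtain $V_*'(x)\to0$ as $x\to0$. Thus $V_*\in C^1(\R^2)$. \hfill$\blacksquare$

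\subsection{Proof of Lemma~\ref{lem.trap}}

Put $\bar\ep=\min\{h,1\}/200$ and $\lambda=\ep m/w$, and recall that $\mu=rm$. There is $r_0>0$ such that, on $(0,r_0]$,
\begin{equation}\label{eq.small}
\begin{gathered}
\ep\le\bar\ep,\quad 0\le\mu'\le1,\quad w\le\tfrac14,\quad|Dw|\le\tfrac18\ep,\\
\lambda\le1,\qquad\lambda\text{ is non-decreasing}.
\end{gathered}
\end{equation}
Indeed, $\mu$ is non-decreasing by~\eqref{eq.m} and~\eqref{eq.basic}, and $\mu'=m+Dm\to0$. In case (L), $\lambda=\ep$, $w=e^{-\ell}$ and $|Dw|/\ep\le qTe^{-\ell}\to0$. In case (H), $\lambda=1/T$, $|Dw|\le Cw$ and $w/\ep=r^{q/\alpha-1+o(1)}\to0$.

The function $a$ is bounded on bounded sets and $a\ge m(r)>0$. Hence $r(t)$ stays positive and decreases to zero. Choose $t_*$ with $r(t_*)\le r_0$. All times below are at least $t_*$, and $\vp(t)$ denotes a continuous real-valued polar angle.

\emph{Step 1. A held input is rarely close to the feedback value.} Call a time $t$ \emph{matched} if
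\[
|u(t)-r(t)|<4\ep(r(t))\,\mu(r(t)).
\]
Let $\chi$ be the indicator function of the matched times. Suppose that $s_1<s_2$ are matched and lie in the same hold interval, and put $r_i=r(s_i)$. Then $0<r_1-r_2<8\bar\ep\mu(r_1)$. Since $\mu'\le1$, this gives $\mu(r_2)\ge\mu(r_1)/2$. On $[s_1,s_2]$ we have $\dot r\le-\mu(r_2)$. Therefore $s_2-s_1\le16\bar\ep$.

An interval of length $\tau$ meets at most $\tau/h+2$ hold intervals. Consequently, for all $s$ and $\tau\ge0$,
\begin{equation}\label{eq.count}
\int_s^{s+\tau}(4\chi-1)\,dt\le64\bar\ep\Big(\frac\tau h+2\Big)-\tau\le128\bar\ep<1.
\end{equation}

\emph{Step 2. The strip cannot be crossed.} For $j\in\mathbb Z$, let $\eta_j=(\vp-j\pi)/w(r)$. By~\eqref{eq.polar},
\begin{equation}\label{eq.eta}
w\,\dot\eta_j=\ep a-b+a\,\eta_j\,Dw.
\end{equation}
Suppose that $0\le\eta_j\le1$. Then $|\sin\vp|\le w$, so $a\le2m$. It follows that $\ep a+a\eta_jDw\le3\ep m$ and $4\ep(3m-a)_+\ge4\ep m$. Thus $b\ge4\ep m$ at unmatched times, while $b\ge0$ always. Hence
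\[
\dot\eta_j\le\lambda(r(t))\,(4\chi(t)-1).
\]
Suppose that $\eta_j$ passes from $0$ at time $s_1$ to $1$ at time $s_2$, staying in $[0,1]$. The weight $\lambda(r(t))$ is positive, non-increasing in $t$, and at most $1$. The second mean value theorem for integrals and~\eqref{eq.count} give, for some $s_3\in[s_1,s_2]$,
\[
1\le\lambda(r(s_1))\int_{s_1}^{s_3}(4\chi-1)\,dt<1.
\]
This is impossible. So if $\eta_j\le0$ at some time, then $\eta_j<1$ at all later times.

\emph{Step 3. The solution cannot leave backwards.} If the distance from $\vp$ to $\pi\mathbb Z$ is at least $4w$, then $|\sin\vp|\ge8w/\pi>2w$. In that case $a>3m$ and $b=0$. Since $4w\le1$, this applies at $\eta_j=\pm4$, and $b=0$ near these levels as well. There~\eqref{eq.eta} and~\eqref{eq.small} give $\dot\eta_j>0$. The levels $\pm4$ can therefore be crossed only upwards. Together with Step~2, this shows that if $\eta_j\in[-4,0]$ at some time, then $\eta_j\in[-4,1)$ at all later times.

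\emph{Step 4. Every solution ends up in the strip.} If $\eta_j\in[-4,0]$ for some $j$ at some time, Step~3 completes the proof. Otherwise, there is a fixed $j$ such that $\eta_j>0$ and $\eta_{j+1}<-4$ for all $t\ge t_*$. In particular, $\vp$ is bounded.

Suppose that $\eta_j>4$ at some time. By Step~3, $\eta_j\ge4$ and $b=0$ from then on, so $d\vp/dr=-\ep(r)/r$. Condition~\eqref{eq.T} gives $T\le Cr^{-q}$, and hence $\ep(r)\ge c/\ln(1/r)$, for small $r$. Thus $\int_0\ep(r)\,dr/r=\infty$. Since $r\to0$, we get $\vp\to\infty$, a contradiction. Therefore $0<\eta_j\le4$ for all $t\ge t_*$, and again $|\sin\vp|\le4w$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm.affine}}\label{app.affine}

For every input, $\dot\rho=-y^n\rho\le0$. Since $|y|^n\rho\le\max\{\rho,|y|\}^{n+1}$, the quantity $|y|$ is non-increasing where $y<0$. It is also non-increasing where $y>\rho$. Thus
\begin{equation}\label{eq.ybound}
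\begin{gathered}
|y(t)|\le\max\{|y(0)|,\rho(0)\},\\
\frac{d|y|}{dt}\le\rho^{n+1}-\zeta^2|y|\quad\text{a.e.}
\end{gathered}
\end{equation}
In particular, solutions exist for all $t\ge0$ under locally bounded inputs.

1) Take $\U(x)=\xi-z_2-\frac12y^nz_1-(1+\rho^2)\zeta$. Then $\dot\zeta=-(1+\rho^2)\zeta$ and
\[
\tfrac d{dt}(y-\rho)=\rho^{n+1}-y^{n+1}-\zeta^2y.
\]
Using $-y(y-\rho)\le\rho^2/4$, we obtain
\[
\dot V\le-y^n\rho-2(y-\rho)(y^{n+1}-\rho^{n+1})-2\zeta^2.
\]
The right-hand side is negative for $x\ne0$. On $\{V\le1\}$ we have $y^n\rho\ge y^n\rho^2$. The form $y^n\rho^2+2(y-\rho)(y^{n+1}-\rho^{n+1})$ is positive definite and homogeneous of degree $n+2$ in $(\rho,y)$. Hence, on $\{V\le1\}$,
\[
\dot V\le-c\big(\rho^{n+2}+|y-\rho|^{n+2}+\zeta^2\big)\le-cV^{n+2}.
\]
The polynomial $V$ is positive definite and radially unbounded. Its quadratic part $|z|^2+y^2+\zeta^2$ is positive definite, so $V$ is nondegenerate. Integration gives $V(x(t))\le Ct^{-1/(n+1)}$ whenever $V(x(0))\le1$. Assumptions~\ref{ass.F} and~\ref{ass.V} hold because all data are polynomial.

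2) Let $u\equiv0$. Then $\xi$ decays exponentially. Monotonicity of $\rho$ and~\eqref{eq.ybound} give Lyapunov stability and boundedness of solutions. On an $\omega$-limit set, $\xi=0$ and $\rho$ is constant. If this constant were positive, then $y\equiv0$ on the set, contradicting $\dot y=\rho^{n+1}$. So $\rho=0$ and $\dot y=-y^{n+1}$ on the set. The only compact invariant set of the last equation is $\{0\}$, so $x(t)\to0$.

3) Let the input have dwell time $h$, and let $\rho(0)>0$. Then $\rho(t)>0$ for all $t$. We may assume that $\rho\to0$, since otherwise the claim is trivial.

We begin with a rough bound on $y$. The ratio $p=y/\rho$ satisfies $\dot p=\rho^n-y^n-\zeta^2p$. Where $|p|\ge1$, this gives
\[
\frac{d|p|}{dt}\le y^n=-\frac{d}{dt}\ln\rho.
\]
Hence $|y|=O(\rho\ln(1/\rho))$. Since $n\ge2$,
\begin{equation}\label{eq.o}
y^n=o(\rho)\qquad\text{as }t\to\infty.
\end{equation}

Next we bound the tracking error from below. Let $\Delta_k=[2kh,2(k+1)h]$ and $\rho_k=\rho(2kh)$. Each $\Delta_k$ contains an open interval of length $h$ on which $u$ is constant. On that interval, $\xi$ is a linear combination of $1$ and $e^{-t}$. On the other hand, $z_1(t)=\sqrt{\rho(t)}\cos(t+\vartheta)$ for a constant $\vartheta$.

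The functions $1,e^{-t},\cos t,\sin t$ are linearly independent on every interval. By translation invariance and compactness in $\vartheta$, the $L^2$-distance from $\cos(t+\vartheta)$ to the span of $1$ and $e^{-t}$, on any interval of length $h$, is at least some $\delta=\delta(h)>0$. By~\eqref{eq.o}, $\rho(t)/\rho_k\to1$ uniformly on $\Delta_k$. Therefore, for large $k$,
\begin{equation}\label{eq.excite}
\int_{\Delta_k}\zeta^2dt\ge\frac{\delta^2\rho_k}2,\qquad
\int_{\Delta_k}ny^ndt\le\frac{\delta^2\rho_k}4\le\ln2.
\end{equation}

Finally, put $P=|y|/\rho^n$ and $P_k=P(2kh)$. By~\eqref{eq.ybound},
\[
\dot P\le\rho+(ny^n-\zeta^2)P\quad\text{a.e.}
\]
Gronwall's inequality and~\eqref{eq.excite} give $P\le2P_k+4h\rho_k$ on $\Delta_k$, and also
\begin{align*}
P_{k+1}&\le e^{-\delta^2\rho_k/4}P_k+4h\rho_k\\
&\le\Big(1-\frac{\delta^2\rho_k}8\Big)P_k+\frac{\delta^2\rho_k}8\cdot\frac{32h}{\delta^2}.
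\end{align*}
So $P_{k+1}\le\max\{P_k,32h/\delta^2\}$ for large $k$, and $P$ is bounded. Thus $|y|\le C\rho^n$ and $\dot\rho\ge-C\rho^{1+n^2}$. Integration yields $\rho(t)\ge ct^{-1/n^2}$ for large $t$. Since $|x|\ge\sqrt\rho$, the proof is complete. \hfill$\blacksquare$

\end{document}
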